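\documentclass[a4paper,10pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\Err}{\mathcal E}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}

\title{Pivot-Free Chebyshev Cross Approximation of Analytic Kernels: Random Nodal Perturbation and Its Critical Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study cross approximation of an analytic kernel of infinite rank on $[-1,1]^d\times[-1,1]^d$, with singular values $\sigma_r$. The rows and columns come from Chebyshev grids of $n=p^d$ nodes, each displaced independently at random. There is no pivoting or regularization, and arithmetic is exact. For uniform displacements of size $\exp(-p^b)$, the critical exponent is $b_*=1/\max\{2,d\}$. If $0<b<b_*$, then for every entire kernel and all $\theta,\eta\in(0,1)$, the uniform error is almost surely at most $\sigma_{\lceil(1-\theta)n\rceil}^{1-\eta}$ for all large $p$. If $b>b_*$, the error is almost surely unbounded for some entire kernel. The positive result extends to kernels analytic in a sufficiently large Bernstein polyellipse. For a thin polyellipse the method can diverge. Even then, for $0<b<b_*$, refining one grid by a constant factor gives error at most $\sigma_{\lceil\kappa n\rceil}^{1-\eta}$ with high probability, for some $\kappa>0$.
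\end{abstract}

\paragraph{MSC Classification:} 65F55, 65D05, 41A63, 60B20.

\section{Introduction}

Fast algorithms for integral equations, Gaussian processes and particle interactions rely on low-rank approximations of blocks of a kernel matrix. After scaling, such a block consists of samples of a function $\K$ on $[-1,1]^d\times[-1,1]^d$. Two sets $X$ and $Y$ of $n$ nodes define a \emph{cross approximation}, whose error is
\begin{equation}\label{eq:cross}
\Err(x,y)=\K(x,y)-\K(x,Y)\,\K(X,Y)^{-1}\,\K(X,y).
\end{equation}
We call $\K(X,Y)$ the \emph{core}. The aim is to approach the accuracy of the singular value decomposition (SVD), ideally with nodes that are selected once and reused for many kernels.

\paragraph{Earlier Works:}
Formula \eqref{eq:cross} goes back to Bateman \cite{bateman}. Its modern theory mostly concerns nodes selected by inspecting the kernel. Cores of maximal volume are optimal up to a polynomial factor \cite{gt,ullrich}. Adaptive cross approximation \cite{bebendorf} pivots on the residual, and convergence rates for greedy and randomized pivoting were obtained recently in \cite{gilles,divan}. Skeletonized interpolation \cite{cambier} pivots within a Chebyshev grid; that paper also tests randomly drawn nodes numerically. Chiu and Demanet \cite{chiu} analyze uniform sampling without pivoting. They need incoherent singular vectors, logarithmic oversampling and a regularization parameter.

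Singh, Dutta and Ambikasaran \cite{locca} move each node of a Chebyshev grid to its nearest neighbor in a point cloud. Their LoCCA algorithm then pivots within the displaced grid, whereas their LoC-TSVD algorithm inverts the entire core before truncating. They report accuracy close to that of the SVD, but give no convergence theorem for LoC-TSVD. Their analysis, like other work on perturbed nodes \cite{austin,wu}, treats displacement as a source of error in polynomial interpolation. Stability of polynomial interpolation, however, does not control the inverse in \eqref{eq:cross}. We know of no published convergence theorem for \eqref{eq:cross} on a full Chebyshev grid, perturbed or not, for general nonsymmetric analytic kernels.

\begin{center}
\fbox{\parbox{0.88\textwidth}{Does a displaced Chebyshev grid, chosen with no knowledge of the kernel, already give nearly the accuracy of the SVD? How does the answer depend on the size of the displacement?}}
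\end{center}

\paragraph{Our Contribution:}
We show that random displacement can replace pivoting, and that too little displacement is harmful. The transition occurs at displacements of size $\exp(-p^{b_*})$, where $p$ is the number of nodes per axis and
\[
b_*=\frac1{\max\{2,d\}}.
\]
The main tool is an interpolation theorem for general spaces of analytic functions. We apply it first to the singular functions of the kernel and then to the sampled rows and columns.

Several ideas have precedents. Smoothed analysis of elimination \cite{sst} perturbs the entries of a matrix independently; here only the nodes move. The use of a determining subsample comes from sample compression \cite{lw}. Leaving out one row, and treating a few large coefficients separately, are familiar from random matrix theory \cite{rv}.

\paragraph{Highlights of the Article:}
Let $n=p^d$, and let the kernel have rank at least $n$.
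\begin{itemize}
\item Let $0<b<b_*$, and let the kernel be bounded by one in a Bernstein polyellipse of sufficiently large parameter $\rho$. Independent uniform displacements of size $\exp(-p^b)$ give
$\|\Err\|\le\sigma_{\lceil(1-\theta)n\rceil}^{1-C/\log\rho}$
with probability $1-O(n^{-2})$, for any fixed $\theta\in(0,1)$ (Theorem~\ref{thm:main}). We assume no symmetry, incoherence or regular decay of singular values.
\item The same bound holds for the nearest-neighbor nodes of \cite{locca} in uniformly random clouds of $N$ points, when $p^{2d+1}\le N\le\exp(p^b)$ (Lemma~\ref{lem:examples}).
\item For every $\rho>1$ and $0<b<b_*$, refining one grid by a constant factor and using the pseudoinverse gives error $\sigma_{\lceil\kappa n\rceil}^{1-\eta}$ with high probability (Theorem~\ref{thm:rect}). Without refinement, a Runge phenomenon can occur.
\item For $b>b_*$, the error \eqref{eq:cross} is almost surely unbounded for some entire kernel (Theorem~\ref{thm:critical}).
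\end{itemize}

\paragraph{Outline of the Article:}
Section~\ref{sec:prelim} gives definitions and basic estimates, and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} proves stability, convergence and sharpness. Section~\ref{sec:conclusion} concludes. Two auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We use angular coordinates, writing a point of $[-1,1]^d$ as $(\cos t_1,\dots,\cos t_d)$ with $t\in T=[0,\pi]^d$. Points are identified with their angles, except where Cartesian coordinates are specified. Functions are extended to be even and $2\pi$-periodic in each angle. Table~\ref{tab} lists the notation.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
\textbf{Notation}&\textbf{Description}\\
\hline
$\Omega$&The strip $|\operatorname{Im}t|_\infty<\log\rho$, representing the Bernstein polyellipse\\
$\mathcal H$&Bounded holomorphic functions on $\Omega$, even and periodic in each angle\\
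$|E|$&Lebesgue measure in the angles, normalized by $|T|=1$\\
$\|f\|_E$, $\|f\|$&Supremum of $|f|$ on $E$, and on all real points\\
$Q_1,\dots,Q_n$&The \emph{cells}: the $n=p^d$ cubes of side $\pi/p$ that tile $T$\\
$\xi_i$&The Chebyshev node whose angle is the center of $Q_i$\\
$\sigma_r$, $s_r$&Singular values of $\K$ on $L^2(T)$, and $s_r=\log(1/\sigma_r)$\\
\hline
\end{tabular}
\caption{Notation.}\label{tab}
\end{table}

\subsection{Basic Definitions}

Until Section~\ref{sec:critical}, fix $A>0$ and exponents
\[
0<b<\beta<\gamma<b_*,
\]
with $\beta,\gamma$ chosen in terms of $b,d$. Constants $c,C>0$ may change from line to line. They depend only on $d,b,A$, on $\min\{1,\log\rho\}$, and on fixed parameters of the statement being proved. We take $p$ large in terms of the same quantities.

\begin{definition}[Admissible Grid]
An \emph{admissible grid} of order $p$ consists of independent random points $x_1,\dots,x_n$ such that the following holds for some $\delta\in[e^{-p^b},1/p]$. The law $\mu_i$ of $x_i$ is supported in the cube $B_i$ of side $2\delta$ concentric with $Q_i$, and has density at most $n^A\delta^{-d}$.
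\end{definition}

\begin{definition}[Degree and Depth]
A function $f\in\mathcal H$ has \emph{degree at most $M$} if $\|f\|_\Omega\le\rho^M\|f\|$. The \emph{depth} of $f\ne0$ at node $i$ is
\[
\Delta_i(f)=\sup\bigl\{\log(\|f\|/\|f\|_E):\ \mu_i(E)\ge n^{-4}\bigr\}.
\]
\end{definition}

By the three-lines theorem, a function of degree at most $M$ satisfies
\begin{equation}\label{eq:growth}
|f(t)|\le e^{M|\operatorname{Im}t|_\infty}\|f\|\qquad(t\in\Omega).
\end{equation}

\begin{definition}[Graded Space]
Put $w(k)=\min\{n/k,p\}^\beta$ for $1\le k\le n$, and let $m\ge\sqrt p$. A finite-dimensional space $W\subset\mathcal H$ is \emph{$m$-graded} if, for each such $k$, it has a subspace of codimension less than $k$ whose elements all have degree at most $mw(k)$.
\end{definition}

Every element of such a space has degree at most $mp^\beta$, and every subspace is again $m$-graded.

\subsection{Analytic Functions on Perturbed Chebyshev Grids}

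For a real cube $Q$ of side $h$, let $Q^*$ be its complex $10h$-neighborhood in the maximum norm. Define
\[
D(f,Q)=\log\frac{\|f\|_{Q^*}}{\|f\|_Q},\qquad
\osc_r f(t)=\log\frac{\max\{|f(z)|:z\in\mathbb C^d,\ |z-t|_\infty\le r\}}{|f(t)|}.
\]
Then
\begin{equation}\label{eq:osc}
D(f,Q)\le\osc_{11h}f(t)\qquad(t\in Q).
\end{equation}
Part (a) of the next lemma is a standard Remez-type inequality; see \cite{brudnyi}. The appendix proves both parts.

\begin{lemma}\label{lem:local}
Let $f\ne0$ be bounded and holomorphic on $Q^*$, and put $D=D(f,Q)$.
\begin{enumerate}
\item[(a)] If $E\subset Q$ and $|E|\ge\tau|Q|>0$, then $\|f\|_Q\le e^{CD\log(e/\tau)}\|f\|_E$.
\item[(b)] For $0<\epsilon\le1/2$, the mean of $\osc_{\epsilon h}f$ over $Q$ is at most $CD\epsilon\log(1/\epsilon)$.
\end{enumerate}
\end{lemma}

Suppose that $f$ has degree at most $M$, and consider cubes of a small fixed side. By \eqref{eq:growth}, $D(f,Q)\le M+\log(\|f\|/\|f\|_Q)$. Start with a cube containing a maximum point of $|f|$, and apply (a) along a bounded chain of overlapping cubes. This shows that $\log(\|f\|/\|f\|_Q)$ and $D(f,Q)$ are at most $CM$ on every such cube. Tiling $T$ with these cubes gives, for small $r$,
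\begin{equation}\label{eq:global}
\|f\|\le e^{CM\log(e/|E|)}\|f\|_E\quad(E\subset T),\qquad
\int_T\osc_r f\le CMr\log(1/r).
\end{equation}
A set with $\mu_i(E)\ge e^{-p^b}$ occupies at least a fraction $e^{-Cp^b}$ of $Q_i$. Hence (a) also gives
\begin{equation}\label{eq:cell}
\|f\|_{Q_i}\le\exp\bigl(Cp^bD(f,Q_i)\bigr)\|f\|_E
\qquad\text{if }\mu_i(E)\ge e^{-p^b}.
\end{equation}

\begin{lemma}\label{lem:single}
Let $f\ne0$ have degree at most $M$, let $1\le k\le n$, and put
\[
\lambda(k)=\log(en/k)+p^b(\log p)\min\{1,n/(kp)\}.
\]
With fewer than $k$ exceptional indices $i$, we have $\|f\|\le e^{CM\lambda(k)}\|f\|_E$ whenever $\mu_i(E)\ge e^{-p^b}$. Moreover, $\lambda(k)\le Cw(k)$.
\end{lemma}

\begin{proof}
By the first bound in \eqref{eq:global}, fewer than $k/2$ cells have $\log(\|f\|/\|f\|_{Q_i})>CM\log(en/k)$. The same bound and \eqref{eq:growth} give $D(f,Q_i)\le CM\log p$ for every cell. By the second bound and \eqref{eq:osc}, the mean of $D(f,Q_i)$ is at most $CM(\log p)/p$. Thus fewer than $k/2$ cells have
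$D(f,Q_i)>CM(\log p)\min\{1,n/(kp)\}$.
Apply \eqref{eq:cell} to the remaining cells. The last assertion follows from $b<\beta$ and
\begin{equation}\label{eq:weight}
p^\beta\min\{1,n/(kp)\}\le w(k).\qedhere
\end{equation}
\end{proof}

A better estimate holds when $f$ is controlled at almost all nodes of a subgrid. Number the layers of cells in the first coordinate from $1$ to $p$. For $j\ge0$, \emph{batch $j$} consists of the nodes whose layer number is congruent to $2^j$ modulo $2^{j+1}$. The batches are disjoint.

\begin{lemma}\label{lem:full}
Let $k\ge1$ and $2^j(k/n)^{1/d}\le c$, with $c$ sufficiently small. Suppose that $\mu_i(E)\ge e^{-p^b}$ for all but at most $3k$ nodes of batch $j$. Every $f\ne0$ of degree at most $M$ satisfies
\[
\log\frac{\|f\|}{\|f\|_E}\le C4^jM\bigl((k/n)^{1/d}+p^{b-1}\log p\bigr).
\]
\end{lemma}

\begin{proof}
Put $a=2^{j+1}\lceil11k^{1/d}\rceil$. Choose a cube $Q\subset T$ made of $a^d$ cells and containing a maximum point of $|f|$. For small $c$ it exists and $Q^*\subset\Omega$. By \eqref{eq:growth}, $D(f,Q)\le CMa/p$.

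The cube contains $2^{-j-1}a^d\ge11k$ nodes of the batch. So at least a fraction $2^{-j-2}$ of its cells have $\mu_i(E)\ge e^{-p^b}$. By Lemma~\ref{lem:local}(b) and \eqref{eq:osc}, at least half of these have $D(f,Q_i)\le C2^jM(\log p)/p$. Apply Lemma~\ref{lem:local}(a) to their union. One of them satisfies
$\log(\|f\|/\|f\|_{Q_i})\le C(j+1)Ma/p$, and \eqref{eq:cell} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:compress}
Let $G\subset\mathcal H$ be a fixed space of dimension at most $r$. Let $X'$ be a fixed subfamily of at least $r$ nodes of an admissible grid, and put
\[
E=\{x:\ |g(x)|\le n\|g\|_{X'}\text{ for all }g\in G\}.
\]
The probability that at least $r+k$ nodes of $X'$ have $\mu_i(E)<\tau$ is at most $\binom nr(n\tau)^k$.
\end{lemma}

\begin{proof}
For a subfamily $I\subset X'$ of size $r$, define $E_I\subset E$ by using $I$ in place of $X'$. Choose a basis of maximal volume among the evaluation functionals on $G$ at $X'$, and enlarge its index set to size $r$. By Cramer's rule, the resulting $E_I$ contains every node of $X'$.

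The event therefore implies that, for some $I$, there are $k$ nodes outside $I$ with $x_i\in E_I$ and $\mu_i(E_I)<\tau$. For fixed indices, conditioning on the nodes in $I$ bounds this probability by $\tau^k$. Sum over the indices.
\end{proof}

Finally, write the SVD as $\K=\sum_i\sigma_iu_i(x)v_i(y)$. Let $\K_r$ be its $r$th partial sum, and let $U_r,V_r$ be the spans of the first $r$ singular functions on the two sides.

\begin{lemma}\label{lem:svd}
Let $\K$ be holomorphic with $|\K|\le1$ on $\Omega\times\Omega$. For large $r$, we have $s_r\ge cr^{1/d}\log\rho$. If $\sigma_r>0$, the elements of $U_r$ and $V_r$ have degree at most $s_r/\log\rho$. If $\sigma_{r+1}>0$, then
\[
e_r:=\|\K-\K_r\|\le C(1+s_{r+1}/\log\rho)^{2d}\,\sigma_{r+1}.
\]
\end{lemma}

The proof is in the appendix. Conversely, every approximation of rank $r$ has uniform error at least $\sigma_{r+1}$.

\section{The Algorithm}\label{sec:alg}

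The algorithm has an order $p$ and an integer refinement factor $q\ge1$.

\begin{center}
\fbox{\parbox{0.88\textwidth}{
\textbf{Algorithm 1.} Pivot-Free Chebyshev Cross Approximation
\begin{enumerate}
\item Draw independent admissible grids $Y$ of order $p$ and $X$ of order $qp$.
\item Evaluate the core $\K(X,Y)$.
\item Return $\K(x,Y)\,\K(X,Y)^+\,\K(X,y)$.
\end{enumerate}}}
\end{center}

The pseudoinverse is not truncated, and we again write $\Err$ for the error. If $q=1$ and $\K$ has rank at least $n$, the determinant of the core is a nonzero analytic function of the nodes. The core is then almost surely invertible, and we recover \eqref{eq:cross}. With the nodes in (b) below, this is the approximation formed by LoC-TSVD \cite{locca}, with one neighbor per node, before its final truncation.

\begin{lemma}\label{lem:examples}
For large $p$, the following Cartesian constructions are admissible with $A=3$.
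\begin{enumerate}
\item[(a)] Displace each $\xi_i$ by an independent uniform vector in $[-\varrho,\varrho]^d$, where $e^{-p^b}\le\varrho\le cp^{-2}$.
\item[(b)] Replace each $\xi_i$ by its nearest neighbor among $N$ independent uniform points of $[-1,1]^d$, where $p^{2d+1}\le N\le e^{p^b}$. Here admissibility holds after a conditioning, outside an event of probability $O(n^{-2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Within distance $cp^{-2}$ of the nodes, the map to angles is $Cp$-Lipschitz. Its inverse has Jacobian at most one. Taking $\delta=Cp\varrho$ proves (a).

For (b), choose $\varrho$ with $N\varrho^d=C\log p$, so that $e^{-p^b}\le\varrho=o(p^{-2})$. The balls of radius $\varrho$ about the nodes are disjoint and lie in the cube. For large $C$, each contains between $1$ and $n$ points, except with probability $O(n^{-2})$. Condition on which points fall in which ball. The nearest neighbors are then independent, with densities at most $Cn\varrho^{-d}$. Again take $\delta=Cp\varrho$.
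\end{proof}

\section{Theoretical Analysis}\label{sec:theory}

\subsection{Stability of Interpolation in Graded Spaces}

Let $X$ be an admissible grid, and let $X'$ be $X$ with at most one prescribed node omitted. The spaces in this subsection do not depend on $X$. We start with spaces whose dimension is a small fraction of $n$.

\begin{lemma}[Norming Inequality]\label{lem:norming}
For every $\eta>0$ there is $\kappa>0$ with the following property. If $G$ is $m$-graded and $\dim G\le\kappa n$, then with probability at least $1-\exp(-p^bn^{1-\gamma}/3)$,
\[
\|g\|\le e^{\eta m}\|g\|_{X'}\qquad\text{for all }g\in G.
\]
\end{lemma}

\begin{proof}
Put $z_0=1/\kappa$ and $z_{j+1}=\min\{z_j^{\gamma/\beta},n^\gamma\}$. Stop at the first index $J$ with $z_J=n^\gamma$. Then $J=O(\log\log n)$. Let $k_j=\lceil n/z_j\rceil$, and let $X_j$ be the part of batch $j$ in $X'$. For small $\kappa$, each pair $(j,k_j)$ meets the size condition of Lemma~\ref{lem:full}.

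We construct spaces $G=G_0\supset G_1\supset\cdots$ with $\dim G_j\le k_j$, where $G_j$ depends only on the earlier batches. For $j<J$, choose $H_j\subset G_j$ of codimension less than $k_{j+1}$, whose elements have degree at most
\[
M_j:=mw(k_{j+1})\le m\min\{z_j^\gamma,p^\beta\}.
\]
At the last stage take $H_J=G_J$ and $M_J=mp^\beta$.

Condition on the earlier batches. Apply Lemma~\ref{lem:compress} to $H_j$ and $X_j$, with $r=k=k_j$ and $\tau=e^{-p^b}$, and then apply Lemma~\ref{lem:full}. Except with probability $(n^2e^{-p^b})^{k_j}$, we get
\[
\|h\|\le ne^{a_j}\|h\|_{X_j}\quad(h\in H_j),\qquad
a_j=C4^jM_j\bigl(z_j^{-1/d}+p^{b-1}\log p\bigr).
\]
Let $\Pi_j:G_j\to H_j$ be the least-squares projection on $X_j$, and put $G_{j+1}=\ker\Pi_j$. Then $\|\Pi_jg\|\le n^2e^{a_j}\|g\|_{X'}$, and $G_{J+1}=\{0\}$. Subtracting these projections in turn gives
\[
\|g\|\le\prod_{j=0}^J(1+n^2e^{a_j})\,\|g\|_{X'}\qquad(g\in G).
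\]
The logarithm of the product is at most
\[
Cm\sum_{j\ge0}4^j\kappa^{(1/d-\gamma)(\gamma/\beta)^j}
+Cm4^J\bigl(p^{\beta-\gamma}+p^{\beta+b-1}\log p\bigr)+C(J+1)\log n.
\]
Since $\gamma<1/d$, the series tends to zero with $\kappa$. The other terms are $o(m)$, since $\beta<\gamma$, $\beta+b<1$ and $m\ge\sqrt p$. Finally, $k_j\ge n^{1-\gamma}$ gives the stated total failure probability.
\end{proof}

An element of a graded space can have degree $mp^\beta$. The next lemma shows that, if it vanishes on the grid, its depths obey the bound for a function of degree $O(m)$.

\begin{lemma}[Functions Vanishing on the Grid]\label{lem:flat}
Let $W$ be $m$-graded, with $\dim W\le n+1$. With probability at least $1-e^{-\sqrt n}$, every nonzero $f\in W$ that vanishes on $X'$ satisfies
\[
\#\{i:\Delta_i(f)>C_0mw(k)\}<k\qquad(1\le k\le n).
\]
\end{lemma}

\begin{proof}
Tile $T$ by \emph{blocks} of side $h=\pi/\lceil\sqrt p\rceil$, and put $k_1=\lceil np^{b-1}\rceil$. Let $\mathcal F$ consist of the nonempty unions of blocks and the nonempty unions of at most $k_1$ cubes $B_i$. Then
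\begin{equation}\label{eq:entropy}
\log\#\mathcal F\le C\sqrt n+Ck_1\log n\le Cp^bn^{1-b_*}\log n.
\end{equation}

Take $\kappa$ from Lemma~\ref{lem:norming} with $\eta=1$. Choose $H\subset W$ of codimension at most $\kappa n$ whose elements have degree at most $Cm$. For $S\in\mathcal F$, Auerbach's lemma gives a projection $\Pi_S:W\to H$ of norm at most $n+1$ with respect to $\|\cdot\|_S$. By \eqref{eq:entropy} and $\gamma<b_*$, Lemma~\ref{lem:norming} holds for all the spaces $\ker\Pi_S$ at once, with the required probability.

If $f$ vanishes on $X'$, then $\|f-\Pi_Sf\|_{X'}\le\|\Pi_Sf\|$. Hence $\|f\|\le(1+e^m)\|\Pi_Sf\|$, and
\begin{equation}\label{eq:transfer}
\frac{\|f\|}{\|f\|_S}\le e^{Cm}\sup_{0\ne g\in H}\frac{\|g\|}{\|g\|_S}\qquad(S\in\mathcal F).
\end{equation}

\emph{Case I: $w(k)\ge\log^2n$.} Put $k'=\min\{k,k_1\}$. If $S$ is a union of $k'$ cubes $B_i$, Lemma~\ref{lem:single} bounds the right side of \eqref{eq:transfer} by $e^{Cm\lambda(k')}$. Thus, with fewer than $k$ exceptions,
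\[
\log(\|f\|/\|f\|_{B_i})\le Cm\lambda(k').
\]
For these indices, \eqref{eq:growth} and $p^\beta\delta\le1$ give $D(f,B_i)\le Cm\lambda(k')$. A set with $\mu_i(E)\ge n^{-4}$ occupies at least a fraction $n^{-C}$ of $B_i$. Lemma~\ref{lem:local}(a) therefore gives $\Delta_i(f)\le Cm\lambda(k')\log n$. Since $\lambda(k_1)\le C\log n$, inequality \eqref{eq:weight} yields
\[
\lambda(k')\log n\le C\log^2n\,\bigl(1+p^b\min\{1,n/(kp)\}\bigr)\le Cw(k).
\]

\emph{Case II: $w(k)<\log^2n$.} Now $n/k$ is at most a fixed power of $\log n$. Suppose that $k$ indices have $\Delta_i(f)>\Lambda$. We use \eqref{eq:global} with $M=mp^\beta$. The cells with $D(f,Q_i)>mp^{-b}$ have total measure at most $Cp^{\beta+b-1}\log p$. The points with $\osc_hf>m$ have measure at most $Cp^{\beta-1/2}\log p$. Both bounds are $o(k/n)$.

Remove these two sets from the $k$ given cells. By \eqref{eq:cell}, $|f|\le e^{Cm-\Lambda}\|f\|$ on what remains. Let $S$ be the union of the blocks that meet the remainder. Then $|S|\ge k/(2n)$ and $\|f\|_S\le e^{Cm-\Lambda}\|f\|$. Applying \eqref{eq:global} to $H$ in \eqref{eq:transfer}, we obtain $\Lambda\le Cm\log(en/k)\le Cmw(k)$.
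\end{proof}

\begin{theorem}[Stability of Interpolation]\label{thm:interp}
Let $W$ be $m$-graded, with $\dim W=n$. With probability at least $1-Cn^{-2}$, the grid $X$ is unisolvent for $W$, and its Lagrange functions $L_j\in W$ satisfy
\[
\#\{j:\|L_j\|>e^{Cmw(k)}\}<k\qquad(1\le k\le n).
\]
\end{theorem}

\begin{proof}
Unisolvence holds almost surely by analyticity. Put $f_j=L_j/\|L_j\|$. By Lemma~\ref{lem:flat}, we may assume its conclusion for $f_1$ and $f_2$.

Fix $k$, and put $\varepsilon=\frac14e^{-C_0mw(k)}$. For $l\in\{1,2\}$ and $j\ne l$, define
\[
E_j=\{x:|f_j(x)|\le\varepsilon\},\qquad
E_{jl}=\{x:|f(x)|\le\varepsilon\|f\|\text{ for all }f\in\spn(f_j,f_l)\}.
\]
Neither set depends on $x_j$. Indeed, $f_j$ spans the elements of $W$ vanishing at all nodes other than $x_j$, and $f_j,f_l$ span those vanishing at all nodes other than $x_j,x_l$. There are at most $3n^2$ such sets as $j,k,l$ vary. Except with probability $3n^{-2}$, each one that contains its node $x_j$ has $\mu_j$-measure at least $n^{-4}$.

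Suppose that $\|L_j\|\ge2\varepsilon^{-2}$, so that $|f_j(x_j)|\le\varepsilon^2/2$. There are two possibilities.
\begin{itemize}
\item If $\|f_l-af_j\|\le\varepsilon$ for some scalar $a$, then $|a|\le2$. So $|f_l|\le3\varepsilon$ on $E_j$, and $x_j\in E_j$.
\item Otherwise, every $f=af_j+a'f_l$ of norm one has $|a'|\le1/\varepsilon$ and $|a|\le2/\varepsilon$. Since $f_l(x_j)=0$, it follows that $x_j\in E_{jl}$. On this set $|f_l|\le\varepsilon$.
\end{itemize}
Either way, $\Delta_j(f_l)>C_0mw(k)$. Taking $l=1$ shows that at most $k$ indices have $\|L_j\|\ge2\varepsilon^{-2}$. For $k=1$, using both values of $l$ shows that there are none. The theorem follows because $w(k-1)\le2w(k)$ for $k\ge2$.
\end{proof}

\subsection{Convergence with a Square Core}

\begin{theorem}[Convergence Theorem]\label{thm:main}
Let $0<b<b_*$ and $0<\theta<1$. There is $C_*=C_*(d,b,A,\theta)\ge1$ with the following property. Suppose that $\log\rho>C_*$, and that $\K$ has rank at least $n$ and is holomorphic with $|\K|\le1$ on $\Omega\times\Omega$. Then Algorithm 1 with $q=1$ satisfies
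\[
\|\Err\|\le\sigma_{\lceil(1-\theta)n\rceil}^{\,1-C_*/\log\rho}
\]
with probability at least $1-C_*n^{-2}$.
\end{theorem}

The singular values may decay irregularly, so we first select a scale. Let $k_*$ maximize $s_{n+1-k}/w(k)$ over $1\le k\le\theta n$, and define
\begin{equation}\label{eq:scale}
r=n-k_*,\qquad m=\frac{s_{r+1}}{w(k_*)\log\rho}.
\end{equation}
Lemma~\ref{lem:svd} gives $m\ge cp$. Moreover,
\begin{equation}\label{eq:profile}
s_{n+1-k}\le Cmw(k)\log\rho\qquad(1\le k\le n).
\end{equation}
This follows from maximality for $k\le\theta n$, and from monotonicity of $s_j$ for larger $k$. In particular, $U_n$ and $V_n$ are $Cm$-graded. The next lemma holds for every $\rho>1$.

\begin{lemma}[Sampled Columns]\label{lem:columns}
With probability at least $1-Cn^{-2}$, the space $W=\spn\{\K(\cdot,y_j):1\le j\le n\}$ has dimension $n$ and is $Cm$-graded.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:interp} to $V_n$ and $Y$, and call the Lagrange functions $\phi_j$. For $a\in\mathbb C^n$, put
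\[
g=\sum_ja_j\K(\cdot,y_j),\qquad z_i=\sum_ja_jv_i(y_j)\quad(1\le i\le n).
\]
Since $a_j=\sum_la_l\phi_j(y_l)$, expanding $\phi_j$ in the $v_i$ gives $|a_j|\le\|\phi_j\|\,|z|_2$.

Given $k$, put $k'=\lceil k/2\rceil$. Require $a_j=0$ for the fewer than $k'$ indices with $\|\phi_j\|>e^{Cmw(k')}$, and require $z_i=0$ for $i>n+1-k'$. These are fewer than $k$ linear conditions. Under them,
\[
\|g\|\ge\|g\|_{L^2}\ge\sigma_{n+1-k'}|z|_2
\ge\sigma_{n+1-k'}e^{-Cmw(k')}|a|_\infty.
\]
As $\|g\|_\Omega\le n|a|_\infty$, the degree of $g$ is at most $Cmw(k)$ by \eqref{eq:profile}. The case $k=1$ also proves linear independence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $p$ large, since small orders are covered by increasing $C_*$. Put $k=\lceil k_*/3\rceil$ and $M=mp^\beta$. Then
\[
w(k)\le3w(k_*),\qquad k_*\ge3k-2,\qquad\sigma_n\ge\rho^{-M}.
\]
Each step below discards an event of probability $O(n^{-2})$.

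\emph{Step 1: Lagrange functions.} By Lemma~\ref{lem:columns} and its transpose, both $W$ and $W'=\spn\{\K(x_i,\cdot)\}$ are $Cm$-graded and have dimension $n$. The space $W$ is independent of $X$, and $W'$ is independent of $Y$. Theorem~\ref{thm:interp} applies to both pairs.

Let $L_j$ be the Lagrange functions of $W'$ at $Y$. Then
\begin{equation}\label{eq:residual}
\Err(\cdot,y)=\K(\cdot,y)-\sum_jL_j(y)\K(\cdot,y_j),
\end{equation}
and $\|L_j\|\le e^{Cmw(k)}$ outside an index set $J_0$ of size $k-1$. Also, $\Err(\cdot,y)$ is the error of interpolating $\K(\cdot,y)$ from $W$ at $X$. That interpolation has Lebesgue constant at most $e^{C_1M}$.

\emph{Step 2: smallness near $k$ nodes.} Condition on $Y$. For each index set $J$ of size $k-1$, put
\[
G_J=U_r+\spn\{\K(\cdot,y_j):j\in J\},\qquad\dim G_J\le n-2k+1.
\]
Let $E_J$ be the set of Lemma~\ref{lem:compress} for $G_J$ and $X$. Except with probability
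\[
n^{k-1}n^{2k-1}(n^{-3})^k=n^{-2},
\]
every $E_J$ satisfies $\mu_i(E_J)\ge n^{-4}$ for at least $k$ indices $i$.

In \eqref{eq:residual}, replace $\K$ by $\K_r$ in all terms except those indexed by $J_0$. This writes $\Err(\cdot,y)$ as an element $g\in G_{J_0}$ plus a remainder of norm at most $e_r(1+ne^{Cmw(k)})$. Since $\Err(\cdot,y)$ vanishes on $X$, the same number bounds $\|g\|_X$. By the definition of $E_{J_0}$, Lemma~\ref{lem:svd} and \eqref{eq:scale},
\begin{equation}\label{eq:small}
\|\Err(\cdot,y)\|_{E_{J_0}}\le e^{Cmw(k)}\sigma_{r+1}\qquad\text{for all }y.
\end{equation}

\emph{Step 3: all $x$ and most $y$.} Fix $y$. If $\dist(\K(\cdot,y),W)\le\rho^{-(C_1+2)M}$ in the uniform norm, Step 1 gives $\|\Err(\cdot,y)\|\le\rho^{-M}\le\sigma_{r+1}$.

Otherwise, consider $W_y=W+\mathbb C\K(\cdot,y)$. For $f=a\K(\cdot,y)+g$ with $g\in W$, both $|a|$ and $\|g\|$ are at most $\rho^{CM}\|f\|$. Thus every element of $W_y$ has degree at most $CM$. Since $W$ has codimension one in $W_y$, the space $W_y$ is $Cm$-graded. It does not depend on $X$, and it contains $\Err(\cdot,y)$. Lemma~\ref{lem:flat} shows that, except with probability $e^{-\sqrt n}$, this function has depth at most $Cmw(k)$ at one of the $k$ indices from Step 2. Hence \eqref{eq:small} gives
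\begin{equation}\label{eq:most}
\|\Err(\cdot,y)\|\le e^{Cmw(k)}\sigma_{r+1}.
\end{equation}
By Fubini's theorem and Markov's inequality, we may assume that \eqref{eq:most} holds for all $y$ outside a set of measure $1/(2n)$.

\emph{Step 4: all $y$.} Fix $x$, put $f=\Err(x,\cdot)$, and suppose that $\|f\|\ge\sigma_n$. We have $f=\K(x,\cdot)-g$ with $g\in W'$ and $\|g\|\le1+\|f\|$. So $f$ has degree at most $CM$. A cell containing a maximum point of $|f|$ has $D(f,Q_i)\le CM/p\le Cm$. At least half of that cell satisfies \eqref{eq:most}. Lemma~\ref{lem:local}(a) and \eqref{eq:scale} now yield
\[
\|\Err\|\le e^{Cmw(k_*)}\sigma_{r+1}=\sigma_{r+1}^{1-C/\log\rho}.
\]
Finally, $r+1\ge\lceil(1-\theta)n\rceil$, and all constants are independent of $\rho\ge e$.
\end{proof}

\subsection{Convergence for Arbitrary Regions of Analyticity}

Some lower bound on $\rho$ is necessary in Theorem~\ref{thm:main}.

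\begin{remark}[A Runge Phenomenon]\label{rem:runge}
In Cartesian coordinates with $d=1$, take
\[
\K(x,y)=\frac1{1+25(1-x)(1-y)}.
\]
This kernel is analytic near $[-1,1]^2$. Cauchy's determinant formula gives
$|\Err(1,1)|=25^p\prod_i(1-x_i)(1-y_i)$.
Order the nodes decreasingly. Every admissible grid has $1-x_1\ge cp^{-2}$ and $x_i\le\xi_{i-1}$ for $i\ge2$. Since $\prod_i(1-\xi_i)=2^{1-p}$, we obtain $\|\Err\|\ge cp^{-4}(25/4)^p$.
\end{remark}

A constant refinement of one grid removes this obstruction.

\begin{theorem}[Convergence with a Rectangular Core]\label{thm:rect}
Let $0<b<b_*$, $\rho>1$ and $0<\eta<1$. There are $q\in\mathbb N$ and $\kappa,C>0$, depending only on $d,b,A,\rho,\eta$, with the following property. If $\K$ has rank at least $n$ and is holomorphic with $|\K|\le1$ on $\Omega\times\Omega$, then Algorithm 1 satisfies
\[
\|\Err\|\le\sigma_{\lceil\kappa n\rceil}^{1-\eta}
\]
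with probability at least $1-Cn^{-2}$.
\end{theorem}

\begin{proof}
Use \eqref{eq:scale} with $\theta=1/2$, and let $W$ be as in Lemma~\ref{lem:columns}. Write
\[
\max_y\dist(\K(\cdot,y),W)=e^{-\alpha}.
\]
We claim that, for small $\kappa$ and with the required probability,
\begin{equation}\label{eq:alpha}
\alpha\ge cm,\qquad\alpha\ge(1-\eta/2)s_{\lceil\kappa n\rceil}.
\end{equation}
Assume that $\alpha<\infty$. By the Hahn--Banach theorem, there is a functional of norm one on $C(T)$ that annihilates $W$ and whose values $\varphi(y)$ on $\K(\cdot,y)$ satisfy $\|\varphi\|=e^{-\alpha}$. The function $\varphi$ vanishes on $Y$ and has degree at most $\alpha/\log\rho$. For each $j<n$, it lies within $e_j$ of $V_j$. Hence $|\varphi|\le(n+1)e_j$ on the set of Lemma~\ref{lem:compress} for $V_j$ and any subfamily of $Y$.

First take $j=r$ and the full grid $Y$. As in Step 2 above, this set has probability at least $n^{-4}$ under at least $k=\lceil k_*/3\rceil$ of the node laws. Lemmas~\ref{lem:single} and~\ref{lem:svd} give
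\[
\tfrac12s_{r+1}\le-\log((n+1)e_r)\le C\alpha w(k).
\]
By \eqref{eq:scale}, $\alpha\ge cm$.

Next take $j=\lfloor\kappa n\rfloor$ and batch $0$. Apply Lemma~\ref{lem:compress} with both size parameters equal to $j$ and with $\tau=e^{-p^b}$. Lemma~\ref{lem:full} then gives
\[
(1-o(1))s_{j+1}\le-\log((n+1)e_j)\le\alpha\bigl(1+C\kappa^{1/d}+o(1)\bigr).
\]
This proves \eqref{eq:alpha}.

The constants so far do not depend on $q$. The space $W$ remains $Cm$-graded for the grid of order $qp$, and its dimension is a fraction $q^{-d}$ of the size of that grid. For large fixed $q$, Lemma~\ref{lem:norming} and $\alpha\ge cm$ show that the least-squares projection onto $W$ at $X$ is well defined and has norm at most $(q^dn)^{1/2}e^{\eta\alpha/4}$. Algorithm 1 applies this projection to each $\K(\cdot,y)$. It is exact if $\alpha=\infty$. Otherwise its error is at most $e^{-(1-\eta/2)\alpha}$ for large $p$, and \eqref{eq:alpha} completes the proof.
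\end{proof}

\begin{remark}
For $\log|x-y|$ on two disjoint closed squares in the plane, multipole expansions \cite{greengard} on a fixed subdivision give $\sigma_r\le Ce^{-cr}$. Theorem~\ref{thm:rect} thus gives error $O(e^{-cp^2})$ from $O(p^2)$ nodes. Polynomial interpolation estimates on the same grids give only $O(e^{-cp})$.
\end{remark}

\subsection{The Critical Size of the Perturbation}\label{sec:critical}

This subsection uses Cartesian coordinates and allows any $b>0$.

\begin{theorem}[Critical Exponent]\label{thm:critical}
For each large $p$, displace the nodes of two Chebyshev grids of order $p$ by independent uniform vectors in $[-\delta_p,\delta_p]^d$, where $\delta_p=e^{-p^b}$. Let $\Err_p$ be the error \eqref{eq:cross}.
\begin{enumerate}
\item[(a)] If $0<b<b_*$, then for every entire kernel of infinite rank and all $\theta,\eta\in(0,1)$, almost surely
$\|\Err_p\|\le\sigma_{\lceil(1-\theta)p^d\rceil}^{1-\eta}$ for all large $p$.
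\item[(b)] If $b>b_*$, there is an entire kernel of infinite rank for which, almost surely, $\|\Err_p\|>e^p$ for infinitely many $p$.
\end{enumerate}
\end{theorem}

The counterexample uses a kernel that almost vanishes on a few layers of $Y$. Those columns then pick out a much smaller term, which the nodes of $X$ do not control.

\begin{lemma}\label{lem:bad}
Let $b>b_*$, and let $\K^0$ be a polynomial kernel. For large $p$ there is a polynomial kernel $\K^p$ of rank $n+1$ with the following properties. First, $\K^p\to\K^0$ locally uniformly on $\mathbb C^{2d}$. Second, its error \eqref{eq:cross} exceeds $e^p$ in norm whenever the nodes lie within $\delta_p$ of the Chebyshev nodes in each coordinate and the core is invertible.
\end{lemma}

\begin{proof}
Here constants may depend on $\K^0$, and $\Gamma$ denotes any factor $e^{Cp\log p}$. Subscripts on $x$ and $y$ denote coordinates, and $T_j$ is the Chebyshev polynomial. For polynomials of degree $O(p)$, the following norms agree up to a factor $\Gamma$: the largest monomial coefficient, the supremum on $[-1,1]^d$, and the supremum on any subcube of side $p^{-C}$.

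\emph{A polynomial that the grid misses.} Fix $b_*<b'<b$. There is a polynomial $G$ of degree $O(p^{1+b'})$, and of degree at least $p$ in $x_1$, such that $\|G\|=1$ and
\begin{equation}\label{eq:hidden}
|G|\le\zeta:=\exp(-p^{1+c})
\end{equation}
within $\delta_p$ of every node, apart from fewer than $p^{d-1}$ exceptional nodes.

For $d\le2$, take $G=T_p(x_1)^{\lceil p^{b'}\rceil}$. There are no exceptions, since $|T_p|\le p^2\delta_p$ near its zeros and $b+b'>1$. For $d\ge3$, put $j=\lceil p^{1+b'}\rceil$ and $\varrho=p^{-1/d}$, and take
\[
G(x)=\prod_{i=1}^d\frac{T_j(x_i+\varrho^2)}{T_j(1+\varrho^2)}.
\]
Outside $[1-\varrho^2,1]^d$ we have $|G|\le2e^{-j\varrho}$, which gives \eqref{eq:hidden} because $b'>1/d$. The number of nodes within $\delta_p$ of that corner cube is $((\sqrt2/\pi)^d+o(1))p^{d-1}$.

\emph{The kernel.} Write $\K^0=\sum_{i=1}^{r_0}u_i^0(x)v_i^0(y)$ with $r_0$ minimal, and let $d_0$ bound its degree. Put $n_1=p^{d-1}$ and $n_2=n+1-n_1-r_0$. Choose $r_0$ nonexceptional nodes converging to a fixed unisolvent set for $\spn\{u_i^0\}$ in the open cube. Choose $n_2$ further nonexceptional nodes, and let $a_i$ be their tensor Lagrange polynomials for the unperturbed grid.

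Let $\omega(y_1)$ be the monic polynomial with a zero of order $p$ at each of the $d_0+2$ largest univariate Chebyshev nodes. Let $P_1,\dots,P_{n_1}$ and $S_1,\dots,S_{n_2}$ be two lists of distinct monomials of degree less than $p$ in each variable. Let $R_1,\dots,R_{n_1}$ be the monomials of degree exactly $d_0+1$ in $y_1$ and less than $p$ in the other variables. Set
\[
\K^p=\K^0+\varepsilon_1\sum_{i=1}^{n_1}G(x)P_i(x)R_i(y)
+\varepsilon_2\sum_{i=1}^{n_2}a_i(x)\omega(y_1)S_i(y),
\]
where $\varepsilon_1=\exp(-p^{1+b'}\log^2p)$ and $\varepsilon_2=\exp(-p\log^2p)$. The added terms tend to zero locally uniformly. The $n+1$ functions of $y$ are independent, by their degrees in $y_1$. The functions of $x$ are independent, by the degree of $G$ and evaluation at the chosen nodes. So the rank is $n+1$.

\emph{The error.} Consider any kernel $\sum_{i=0}^n\phi_i(x)\psi_i(y)$ with invertible core. Let $f=\sum\alpha_i\phi_i$ vanish on $X$ and $g=\sum\alpha_i'\psi_i$ vanish on $Y$, with nonzero coefficient vectors. Then
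\begin{equation}\label{eq:rankone}
\Err(x,y)=\frac{f(x)g(y)}{\sum_i\alpha_i\alpha_i'}.
\end{equation}
Indeed, if $\Phi,\Psi$ are the evaluation matrices, then $I-\Psi^\top(\Phi\Psi^\top)^{-1}\Phi$ is the projection $\alpha\alpha'^\top/(\alpha'^\top\alpha)$.

For our kernel, write $f=u+GP+a$ and $g=v+R+\omega S$, grouping terms in the bases above. Let $[\,\cdot\,]$ denote the largest modulus of a coefficient in the relevant basis.

On the first $d_0+2$ layers of $Y$, we have $|v+R|\le\Gamma\delta_p^p[S]$. By tensor interpolation, $\|v+R\|$ is at most $p^C$ times its maximum on the corresponding unperturbed layers. Markov's polynomial inequality transfers this bound to the perturbed layers, because $p^C\delta_p\to0$. Therefore
\[
[v]+[R]\le\Gamma\delta_p^p[S],\qquad\|g\|\ge[S]/\Gamma.
\]
The second inequality uses $|\omega|\ge2^{-Cp}$ on $[-1,0]$.

In the same way, $[u]$, $[a]$ and $\|u+a\|$ are at most $p^C$ times the maximum of $|u+a|$ on the $r_0+n_2$ chosen nodes, before or after perturbation. Since $f$ vanishes on $X$, \eqref{eq:hidden} gives
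\[
[u]+[a]\le\Gamma\zeta[P],\qquad\|f\|\ge[P]/\Gamma.
\]
Here we used that $|G|\ge1/2$ on a subcube of side $p^{-C}$, again by Markov's inequality. In particular, $P$ and $S$ are nonzero. Now \eqref{eq:rankone} yields
\[
\|\Err\|\ge\frac1{\Gamma\,(\zeta+\delta_p^p/\varepsilon_1+\zeta/\varepsilon_2)}>e^p
\]
for large $p$, since $\delta_p^p=\exp(-p^{1+b})$ and $b>b'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
For (a), the grids are admissible by Lemma~\ref{lem:examples}. Choose $\rho$ with $C_*/\log\rho\le\eta/2$, and apply Theorem~\ref{thm:main} to a constant multiple of $\K$. The constant is absorbed because $\sigma_r\to0$. The failure probabilities $O(p^{-2d})$ are summable, so the Borel--Cantelli lemma applies.

For (b), start from the zero kernel and apply Lemma~\ref{lem:bad} repeatedly. This gives polynomial kernels $\K^{(j)}$ and increasing orders $p_j$. At order $p_j$, the core of $\K^{(j)}$ is almost surely invertible and the error exceeds $e^{p_j}$. Both properties are open in the uniform norm. Hence there is $\tau_j>0$ such that, with probability at least $1-2^{-j}$, they hold for every kernel within $\tau_j$ of $\K^{(j)}$.

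Choose $p_j$ so large that
\[
|\K^{(j)}-\K^{(j-1)}|\le2^{-j}\min\{1,\tau_1,\dots,\tau_{j-1}\}
\]
on the complex polydisc of radius $j$. The limit is entire and lies within $\tau_j$ of every $\K^{(j)}$. It has invertible cores of arbitrarily large size, and so has infinite rank. The Borel--Cantelli lemma completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For entire kernels, a randomly perturbed Chebyshev grid gives a cross approximation with nearly the accuracy of the SVD, up to arbitrarily small losses in the rank and the exponent. Displacements of size $\exp(-p^b)$ suffice for $0<b<1/\max\{2,d\}$, and fail for some entire kernel when $b>1/\max\{2,d\}$. In the convergent range, a rectangular core handles every analytic kernel of infinite rank on a product of boxes, at the cost of a constant factor in the rank.

These results are asymptotic and concern exact arithmetic. We have not estimated the constants or run numerical experiments. We have not analyzed the separate row and column pivoting of LoCCA. The endpoint $b=b_*$ remains open, as does the critical exponent for rectangular cores.

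\appendix
\section{Proofs of the Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
We use a one-dimensional fact. If $u\le0$ is subharmonic on $|z|<8$ and $u(0)=-H>-\infty$, then
\begin{equation}\label{eq:riesz}
u(z)=\int\log|z-a|\,d\nu(a)+v(z)\qquad(|z|\le3),
\end{equation}
where $\nu\ge0$ has mass at most $CH$ and $v$ is $CH$-Lipschitz. To see this, take the Riesz decomposition in the disc, and let $\nu$ be the part of the Riesz measure in $|a|\le5$. Evaluation at zero bounds its mass. The remaining Green potential and the harmonic term together form a nonpositive harmonic function on $|z|<5$, at least $-H$ at zero. Harnack's inequality bounds its gradient on $|z|\le3$. The regular part of the Green function also has bounded gradient there.

Scale $Q$ to the unit cube, and put $u_0=\log(|f|/\|f\|_{Q^*})$.

(a) Let $t_0$ maximize $|f|$ on $Q$. By polar coordinates, there is a direction $e$ with $|e|_\infty=1$ such that $I=\{s\in[0,1]:t_0+se\in E\}$ has length at least $c\tau$. Apply \eqref{eq:riesz} on this line, with $H=D$:
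\[
u_0(t_0)-u_0(t_0+se)\le CD+\int\log\Bigl(1+\frac1{|s-a|}\Bigr)d\nu(a).
\]
For every $a$, the mean of the integrand over $I$ is at most $C\log(e/\tau)$, where $e$ in the logarithm is Euler's number. This proves (a). Applying (a) to sublevel sets also gives $\int_Q(-u_0)\le CD$.

(b) Let $\mathbf e_i$ be the coordinate vectors, and define successively
$u_i(t)=\max_{|z|\le\epsilon}u_{i-1}(t+z\mathbf e_i)$.
These functions are nonpositive and plurisubharmonic within distance $9$ of $Q$, and $\osc_\epsilon f=u_d-u_0$.

On a full segment $I$ of $Q$ parallel to $\mathbf e_i$, apply \eqref{eq:riesz} to $u_{i-1}$, centered at its maximum on $I$. Then $H\le\int_I(-u_0)$, and along the segment
\[
u_i(s)-u_{i-1}(s)\le CH\epsilon+\int\log\Bigl(1+\frac\epsilon{|s-a|}\Bigr)d\nu(a).
\]
The integral over $I$ is at most $CH\epsilon\log(1/\epsilon)$. Integrate over the segments and sum over $i$.
\end{proof}

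\begin{proof}[Proof of Lemma~\ref{lem:svd}]
The Fourier coefficient of index $j$ of a function bounded by one on $\Omega$ is at most $\rho^{-|j|_1}$. Truncating the cosine expansion of $\K$ in $x$ to $|j|_\infty<k$ therefore gives rank at most $k^d$ and error at most $C\rho^{-k}$. This proves the lower bound for $s_r$.

Since $\sigma_iv_i(z)=\int_T\K(x,z)\overline{u_i(x)}\,dx$, Bessel's inequality gives $\sum_i\sigma_i^2|v_i(z)|^2\le1$ on $\Omega$. The same holds for the $u_i$. By the Cauchy--Schwarz inequality, $\|g\|_\Omega\le\|g\|_{L^2}/\sigma_r\le\|g\|/\sigma_r$ for $g$ in $U_r$ or $V_r$. This is the degree bound.

The same inequalities give $|\K-\K_r|\le2/\sigma_{r+1}$ on $\Omega\times\Omega$. The operator with this kernel has norm $\sigma_{r+1}$ on $L^2(T)$. Its Fourier coefficient of index $j\in\mathbb Z^{2d}$ is thus at most
\[
\min\{\sigma_{r+1},\ 2\sigma_{r+1}^{-1}\rho^{-|j|_1}\}.
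\]
Use the first bound for $|j|_\infty\le2s_{r+1}/\log\rho$ and the second for the other indices. Summing gives the estimate for $e_r$.
\end{proof}

\end{document}
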